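\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Commutative Width and Depth Scaling:\\ A Short Proof by Exact Gaussian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayou showed that in a randomly initialized ReLU residual network with suitably scaled branches, the neural covariance converges in $L_2$ to the same kernel however width and depth tend to infinity. We give a short, self-contained proof. At each layer we replace the post-activations by a nearby matrix whose Gram matrix is deterministic. The modified network has independent neurons that are exactly Gaussian, jointly in the two inputs, and a single recursion shows that it stays close to the original network at every depth. The probabilistic tools are two fourth-moment inequalities. For normalized scaling factors, the proof gives the original theorem with one hypothesis and one error term removed. For quasi-convergent scaling factors, the original bound needs two corrections. We show that both are necessary and prove the corrected bound.
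\end{abstract}

\section{Introduction}

A neural network can be made large by increasing its width $n$ or its depth $L$. Most calculations send $n$ to infinity first, and they describe networks of other shapes only if the order of the limits is irrelevant. Hayou and Yang \cite{HY} proved that the order is irrelevant for the covariance of a ReLU residual network (ResNet) whose branches are multiplied by $L^{-1/2}$. Hayou \cite{H} extended this to general scaling factors and improved the rate in depth.\footnote{Statements and numbering attributed to \cite{H} refer to the arXiv version of October 2023.}

The main difficulty is to prove an $O(n^{-1/2})$ bound for the infinite-width limit with a constant that does not depend on the depth or on the angle between the inputs. In \cite{H} the network is compared with an auxiliary process that is Gaussian for each input separately. That process need not be jointly Gaussian for two inputs, and most of the work goes into analyzing its covariance.

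In this paper we construct an auxiliary process that is jointly Gaussian and has exactly the infinite-width covariance. Its empirical covariance is an average of independent terms with the right mean, so the longest part of the earlier proof is no longer needed. We also obtain both infinite-depth limits from one elementary estimate. Table~\ref{tab} compares the approaches. The appendix contains the complete proof, which uses no result of \cite{H} or \cite{HY}.

\begin{table}[h]
\centering\small
\begin{tabular}{llp{4.1cm}p{5.3cm}}
\toprule
Paper & Block scaling & Auxiliary process & Proof techniques\\
\midrule
\cite{HY} & $L^{-1/2}$ & Diffusion and its mean-field limit & Stochastic calculus\\[2pt]
\cite{H} & General & Gaussian for each input separately & Two probabilistic recursions, tail bounds, conditioning on good events\\[2pt]
This work & General & Jointly Gaussian & One probabilistic recursion, polar decomposition, fourth moments\\
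\bottomrule
\end{tabular}
\caption{Proofs of commutativity for the neural covariance.}
\label{tab}
\end{table}

\section{Related Work}

\noindent$\bullet$ \textit{Infinite-Width Limit:} Wide networks of fixed depth converge to Gaussian processes \cite{Neal,Lee,Matthews}. Basteri and Trevisan \cite{BT} obtained Wasserstein rates for fully connected networks by comparing, layer by layer, the empirical and population covariances of the post-activations of a Gaussian layer. We split the error in the same way. They control matrix square roots through an eigenvalue lower bound, and their constants depend on the input set. We whiten the post-activations first, which makes the bound uniform in the angle between the inputs.

\smallskip
\noindent$\bullet$ \textit{Infinite-Depth Limit:} The stability condition on the scaling factors and the limiting kernels go back to \cite{Stable}, where width is sent to infinity before depth. For other architectures, the covariance can remain random when depth is proportional to width \cite{LNR}.

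\smallskip
\noindent$\bullet$ \textit{Commutativity of the Limits:} The closest work is \cite{H}. We keep its plan of proving a depth-uniform width bound first, and its idea of normalizing the post-activations to produce Gaussian increments. Our construction is a matrix version of that normalization. Exchange of the limits in distribution for controlled ResNets is proved in \cite{CLS}. Recent work treats training, for linear ResNets with $L^{-1/2}$ scaling \cite{ZH} and for smooth activations with $L^{-1}$ scaling \cite{CCM}. We know of no proof of the theorems of \cite{H} for general scaling other than the original one.

\smallskip
\noindent$\bullet$ \textit{Couplings:} Driving interacting particles and independent ones by the same noise is the classical method for propagation of chaos \cite{Sz}. Couplings that realign the noise to match an empirical covariance with its limit appear in work on the Landau equation \cite{FGM,FG}. The use of the polar factor as a nearest orthogonal matrix is also classical \cite{FH}.

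\section{Setup and Definitions: Neural Covariance and Limiting Kernels}\label{sec:setup}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|Z\|_{L_p}=(\E\|Z\|^p)^{1/p}$. The ReLU $\phi(x)=\max(x,0)$ acts entrywise.

The network of width $n$ and depth $L$ is
\begin{equation}\label{eq:net}
Y_0(a)=W_{in}a,\qquad Y_l(a)=Y_{l-1}(a)+\alpha_{l,L}W_l\,\phi(Y_{l-1}(a)),\quad 1\le l\le L,
\end{equation}
where $a\in\reals^d$. All weights are independent. The entries of $W_{in}\in\reals^{n\times d}$ have law $\normal(0,1/d)$, and those of $W_l\in\reals^{n\times n}$ have law $\normal(0,1/n)$. Fix nonzero inputs $a,b$ and put
\[
q_{l,n}(a,b)=\frac{\langle Y_l(a),Y_l(b)\rangle}{n},\qquad \kappa=\frac{\|a\|\|b\|}{d},\qquad c_0=\frac{\langle a,b\rangle}{\|a\|\|b\|}.
\]
The first quantity is the \emph{neural covariance}. The limits \emph{commute} at $t\in(0,1]$ if $q_{\lfloor tL\rfloor,n}(a,b)$ converges in $L_2$ as $\min(n,L)\to\infty$.

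\begin{definition}[Scaling Factors]
An array $\alpha=(\alpha_{l,L})_{1\le l\le L}$ of nonnegative numbers is \emph{stable} if $\|\alpha\|_S^2:=\sup_L\sum_{l=1}^L\alpha_{l,L}^2$ is finite. It is \emph{normalized} if each of these sums equals $1$.
\end{definition}

To describe the limits, we track a variance $s$ and a covariance $u$ together. On the convex cone $\Gamma=\{(s,u):s>0,\ |u|\le s\}$, let
\[
F(s,u)=\frac s2\,\bigl(1,\,f(u/s)\bigr),\qquad f(c)=\frac1\pi\Bigl(c\arcsin c+\sqrt{1-c^2}\Bigr)+\frac c2 .
\]

\begin{definition}[Limiting Kernels]\label{def:kernels}
For a finite or infinite sequence $\beta$, define $z^\beta_l=(s^\beta_l,u^\beta_l)$ by
\begin{equation}\label{eq:rec}
z^\beta_0=(1,c_0),\qquad z^\beta_l=z^\beta_{l-1}+\beta_l^2F(z^\beta_{l-1}),
\end{equation}
and set $q^\beta_l(a,b)=\kappa u^\beta_l$. At depth $L$, the superscript $\alpha$ means $\beta_l=\alpha_{l,L}$. Let $z(t)=(s(t),u(t))$ solve $z'=F(z)$ with $z(0)=(1,c_0)$, and set $q_t(a,b)=\kappa u(t)$.
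\end{definition}

The recursion and the flow stay in $\Gamma$ by Lemma~\ref{lem:F}, and
\begin{equation}\label{eq:var}
s^\beta_l=\prod_{k\le l}\Bigl(1+\frac{\beta_k^2}2\Bigr)\le\exp\Bigl(\frac12\sum_{k\le l}\beta_k^2\Bigr),\qquad s(t)=e^{t/2}.
\end{equation}
These are the kernels of \cite{H}. Indeed, $f(1)=1$ gives $q(a,a)=s\|a\|^2/d$. Hence $c=u/s$ is the correlation $q(a,b)/\sqrt{q(a,a)q(b,b)}$, and the second coordinate of $\kappa F$ is $\frac12\frac{f(c)}{c}q(a,b)$. Our form also makes sense at $c=0$, so we do not assume $\langle a,b\rangle\ne0$.

\section{Main Results: Commutativity under General Scaling}

The two theorems below correspond to Theorems 1 and 2 of \cite{H}. Both are proved in Appendix~\ref{app:depth}.

\subsection{Quasi-Convergent Sequences of Scaling Factors}

\begin{thm}[Commutativity with Quasi-Convergent Series]\label{thm:series}
Let $\alpha$ be stable and let $\zeta\in\ell_2$ satisfy $\eps_L:=\sum_{l=1}^L|\alpha_{l,L}^2-\zeta_l^2|\to0$. Then $q^\zeta_\infty(a,b)=\lim_{l\to\infty}q^\zeta_l(a,b)$ exists, and for all $n,L\ge1$ and $t_0\in[0,1]$,
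\begin{align}
\sup_{t\in[0,1]}\bigl\|q_{\lfloor tL\rfloor,n}(a,b)-q^\zeta_{\lfloor tL\rfloor}(a,b)\bigr\|_{L_2}&\le C\kappa\bigl(n^{-1/2}+\eps_L\bigr),\label{eq:s1}\\
\sup_{t\in[t_0,1]}\bigl\|q_{\lfloor tL\rfloor,n}(a,b)-q^\zeta_\infty(a,b)\bigr\|_{L_2}&\le C\kappa\Bigl(n^{-1/2}+\eps_L+\sum_{l>\lfloor t_0L\rfloor}\zeta_l^2\Bigr).\label{eq:s2}
\end{align}
The constant $C$ depends only on $\|\alpha\|_S$. For all $L$ with $\eps_L\le1$, it can instead be taken to depend only on $\|\zeta\|_{\ell_2}$. In particular, the limits commute at every $t\in(0,1]$.
\end{thm}

\paragraph{Two necessary corrections.} In \cite{H}, the bound \eqref{eq:s2} is stated with the supremum over all $t\in(0,1]$ and the tail $\sum_{l\ge L}\zeta_l^2$, and with a constant that depends on the scaling factors only through the norm of $\zeta$. Neither feature can hold as written. To see this, take $a=b$ with $\|a\|^2=d$. By Theorem~\ref{thm:width}, $q_{l,n}(a,a)\to\prod_{k\le l}(1+\alpha_{k,L}^2/2)$ in $L_2$ as $n\to\infty$.
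\begin{itemize}
\item Let $\alpha_{l,L}=\zeta_l$ with $\zeta\ne0$. As $n\to\infty$, the error at layer $l$ tends to $q^\zeta_\infty-q^\zeta_l\ge\frac12\sum_{k>l}\zeta_k^2$. So the tail must start at the layer observed, as in \eqref{eq:s2}. In particular, the supremum over $t\in(0,1]$ does not tend to zero.
\item Let $\zeta=0$, and let $\alpha_{l,L}$ be $1$ if $L=L_0$ and $0$ otherwise. At depth $L_0$ and $t=1$ the error tends to $(3/2)^{L_0}-1$, whereas $\eps_{L_0}=L_0$. Since $L_0$ is arbitrary, a constant valid at every depth must depend on $\alpha$.
\end{itemize}

\subsection{Normalized Sequences of Scaling Factors}

\begin{thm}[Commutativity with Normalized Sequences]\label{thm:norm}
Let $\alpha$ be normalized, and put $h_L=\max_l\alpha_{l,L}^2$ and $t_L=\sum_{k\le\lfloor tL\rfloor}\alpha_{k,L}^2$. There is an absolute constant $C$ such that, for all $n,L\ge1$,
\[
\sup_{t\in[0,1]}\bigl\|q_{\lfloor tL\rfloor,n}(a,b)-q_{t_L}(a,b)\bigr\|_{L_2}\le C\kappa\bigl(n^{-1/2}+h_L\bigr).
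\]
If $\lambda:[0,1]\to[0,1]$ satisfies $\sup_{t\in[0,1]}|t_L-\lambda(t)|\le r_L$, then also
\[
\sup_{t\in[0,1]}\bigl\|q_{\lfloor tL\rfloor,n}(a,b)-q_{\lambda(t)}(a,b)\bigr\|_{L_2}\le C\kappa\bigl(n^{-1/2}+h_L+r_L\bigr).
\]
\end{thm}

Taking $\lambda(t)=t$ and $h_L=r_L=1/L$ gives the standard example.

\begin{corollary}[Uniform Scaling]
If $\alpha_{l,L}=L^{-1/2}$, then
\[
\sup_{t\in[0,1]}\|q_{\lfloor tL\rfloor,n}(a,b)-q_t(a,b)\|_{L_2}\le C\kappa\bigl(n^{-1/2}+2L^{-1}\bigr).
\]
\end{corollary}

\paragraph{A weaker hypothesis.} Theorem~\ref{thm:norm} implies Theorem 2 of \cite{H}, which assumes $Lh_L^2\to0$ and has the additional error term $Lh_L^2$. It also covers new cases. For $0<\gamma\le1/2$, the choice $\alpha_{l,L}^2=(l/L)^\gamma-((l-1)/L)^\gamma$ has $\lambda(t)=t^\gamma$ and $h_L=r_L=L^{-\gamma}$. The limits therefore commute, although $Lh_L^2\ge1$.

\section{Outline of Proof Techniques}

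Put the pre-activations for the two inputs side by side in an $n\times2$ matrix $Y_l$. If $V$ is an $n\times 2$ matrix determined by the earlier layers, then conditionally on those layers the rows of $W_lV$ are independent with law $\normal(0,V^\top V/n)$. So if $V^\top V$ is deterministic, $W_lV$ is Gaussian and independent of the earlier layers, even though $V$ is random.

We therefore run a second network $X_l=X_{l-1}+\alpha_{l,L}W_lV_{l-1}$ with the same weights. Here $V_{l-1}$ is $\phi(X_{l-1})$, corrected so that its Gram matrix equals $\E[\phi(X_{l-1})^\top\phi(X_{l-1})]$. A polar decomposition provides a correction of size $O(1)$, while the matrices themselves have size $\sqrt n$. Because the weights are centered, errors accumulate with the factors $\alpha_{l,L}^2$, whose sum is bounded. Thus $\|Y_l-X_l\|_{L_4}=O(1)$ at every depth, and the two covariances differ by $O(n^{-1/2})$ in $L_2$.

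The remaining step is deterministic. Since variance and covariance are tracked together, \eqref{eq:rec} is exactly the Euler scheme for $z'=F(z)$. The usual stability estimate for that scheme gives both depth limits.

\section{Conclusion and Limitations}

Commutativity for the neural covariance follows from a coupling with independent Gaussian neurons and the stability of an Euler scheme. Like the theorems of \cite{H}, our results concern ReLU networks with Gaussian weights at initialization. The coupling relies on the Gaussian law of the weights and their independence across layers, so it does not apply during training. We have not tried to optimize the constants.

\appendix

\section{Depth-Uniform Infinite-Width Limit: The Gaussian Coupling}\label{app:width}

We first correct the post-activations of one Gaussian layer, and then apply this correction at every layer. Two standard computations, Lemmas~\ref{lem:mom} and~\ref{lem:F}, are proved in Appendix~\ref{app:tech}. From now on we abbreviate $\alpha_{l,L}$ to $\alpha_l$.

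\subsection{Correcting the Gram Matrix}

\begin{lemma}[Gram Correction]\label{lem:gram}
Let $x=(x_1,x_2)$ be a centered Gaussian vector whose coordinates both have variance $s>0$, and let $K=\E[\phi(x)\phi(x)^\top]$. Let $n\ge2$ and let the rows of $X\in\reals^{n\times2}$ be independent copies of $x$. Then there is a matrix $V\in\reals^{n\times2}$, a function of $X$, such that
\[
V^\top V=nK\qquad\text{and}\qquad\|\phi(X)-V\|_{L_4}\le96\sqrt s .
\]
\end{lemma}

\begin{proof}
\emph{Whitening.} Let $v_\pm(x)=\phi(x_1)\pm\phi(x_2)$. Since $\E\phi(x_1)^2=\E\phi(x_2)^2=s/2$, we have $\E[v_+v_-]=0$ and $\E v_+^2\ge s$. Every centered Gaussian scalar $g$ satisfies $\|g\|_{L_8}=105^{1/8}\|g\|_{L_2}\le2\|g\|_{L_2}$. Therefore
\begin{gather*}
\|v_+\|_{L_8}\le4\sqrt s\le4\|v_+\|_{L_2},\\
\|v_-\|_{L_8}\le\|x_1-x_2\|_{L_8}\le2\|x_1-x_2\|_{L_2}\le4\|v_-\|_{L_2}.
\end{gather*}
The last step holds because $x_1-x_2=v_-(x)-v_-(-x)$ and $-x$ has the same law as $x$.

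Let $\eta\in\reals^r$ have coordinates $v_\pm/\|v_\pm\|_{L_2}$, omitting $v_-$ if it vanishes almost surely. Then $r\le2$, $\E[\eta\eta^\top]=I_r$, and $\|\eta\|_{L_8}^2\le\sum_j\|\eta_j\|_{L_8}^2\le32$. As $\phi(x)$ is a linear function of $(v_+,v_-)$, we have $\phi(x)=B^\top\eta$ for a deterministic $r\times2$ matrix $B$. It follows that $B^\top B=K$ and $\|B\|^2=\operatorname{tr}K=s$. Thus $\phi(X)=HB$, where the rows of $H$ are the copies of $\eta$ computed from the rows of $X$.

\emph{Polar decomposition.} Since $n\ge r$, we can write
\[
H=\sqrt n\,OS,\qquad O^\top O=I_r,\qquad S=(H^\top H/n)^{1/2}.
\]
If $S$ is singular, we complete $O$ on $\ker S$ by a fixed measurable rule, such as Gram--Schmidt on the standard bases. Put $V=\sqrt n\,OB$, so that $V^\top V=nK$. Each eigenvalue $\mu\ge0$ of $S$ satisfies $|\mu-1|\le|\mu^2-1|$, and hence
\[
\|\phi(X)-V\|=\sqrt n\,\|(S-I_r)B\|\le\sqrt{ns}\,\|S-I_r\|\le\sqrt{ns}\,\|H^\top H/n-I_r\|.
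\]
By Lemma~\ref{lem:mom}(i), the right side has $L_4$ norm at most $3\cdot32\sqrt s$.
\end{proof}

\subsection{Infinite-Width Limit of the Neural Covariance}

\begin{thm}[Depth-Uniform Rate]\label{thm:width}
Suppose that $\sum_{l=1}^L\alpha_l^2\le\sigma$. There is a constant $C_\sigma$, depending only on $\sigma$, such that for all $n\ge1$,
\[
\max_{0\le l\le L}\|q_{l,n}(a,b)-q^\alpha_l(a,b)\|_{L_2}\le C_\sigma\,\kappa\,n^{-1/2}.
\]
\end{thm}

\begin{proof}
The network is positively homogeneous in its input, so we may assume $\|a\|^2=\|b\|^2=d$, which gives $\kappa=1$. Let $Y_l\in\reals^{n\times2}$ have columns $Y_l(a)$ and $Y_l(b)$. Write $z_l^\alpha=(s_l,u_l)$ and
\[
Q_l=\begin{pmatrix}s_l&u_l\\u_l&s_l\end{pmatrix},\qquad K_l=\E_{x\sim\normal(0,Q_l)}[\phi(x)\phi(x)^\top].
\]
By Lemma~\ref{lem:F}(i), the recursion \eqref{eq:rec} reads $Q_l=Q_{l-1}+\alpha_l^2K_{l-1}$. By \eqref{eq:var}, $s_l\le e^{\sigma/2}$. Assume first that $n\ge2$.

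\emph{Construction.} We define $X_l$, a function of $W_{in},W_1,\dots,W_l$, with independent $\normal(0,Q_l)$ rows. Start from $X_0=Y_0$. Given $X_{l-1}$, take $V_{l-1}$ from Lemma~\ref{lem:gram} and set
\[
X_l=X_{l-1}+\alpha_lW_lV_{l-1}.
\]
Conditionally on the earlier weights, the rows of $W_lV_{l-1}$ are independent centered Gaussians with covariance $V_{l-1}^\top V_{l-1}/n=K_{l-1}$. This conditional law is deterministic, so $W_lV_{l-1}$ is independent of $X_{l-1}$. Hence $X_l$ has independent $\normal(0,Q_l)$ rows.

\emph{Distance.} The difference $D_l=Y_l-X_l$ satisfies
\[
D_0=0,\qquad D_l=D_{l-1}+\alpha_lW_l\bigl(\phi(Y_{l-1})-V_{l-1}\bigr).
\]
Put $\Delta_l=\|D_l\|_{L_4}^2$ and $m=96^2e^{\sigma/2}$. Since $\phi$ is $1$-Lipschitz, Lemma~\ref{lem:gram} gives $\|\phi(Y_{l-1})-V_{l-1}\|_{L_4}\le\sqrt{\Delta_{l-1}}+\sqrt m$. Lemma~\ref{lem:mom}(ii) now yields
\[
\Delta_l\le\Delta_{l-1}+6\alpha_l^2(\Delta_{l-1}+m),\qquad\text{so}\qquad\Delta_l+m\le m\prod_{k\le l}(1+6\alpha_k^2)\le me^{6\sigma}.
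\]

\emph{Covariance.} We have $\|X_l\|_{L_4}^2\le4ns_l$, and a row $x$ of $X_l$ has $\|x\|_{L_8}^2\le8s_l$. Expand $Y_l=X_l+D_l$, and apply Cauchy--Schwarz and Lemma~\ref{lem:mom}(i):
\begin{align*}
\|Y_l^\top Y_l/n-Q_l\|_{L_2}&\le\|X_l^\top X_l/n-Q_l\|_{L_2}+\frac{2\|X_l\|_{L_4}\|D_l\|_{L_4}+\|D_l\|_{L_4}^2}{n}\\
&\le\frac{24s_l+4\sqrt{s_l\Delta_l}+\Delta_l}{\sqrt n}.
\end{align*}
The numerator is bounded in terms of $\sigma$. The off-diagonal entry of $Y_l^\top Y_l/n-Q_l$ is $q_{l,n}(a,b)-q_l^\alpha(a,b)$, which proves the claim for $n\ge2$.

For $n=1$ we only need a bound in terms of $\sigma$. Lemma~\ref{lem:mom}(ii) applied to \eqref{eq:net} gives $\|Y_l\|_{L_4}^2\le(1+3\alpha_l^2)\|Y_{l-1}\|_{L_4}^2$. Thus $\|q_{l,1}(a,b)\|_{L_2}\le\|Y_l\|_{L_4}^2\le4e^{3\sigma}$, while $|u_l|\le e^{\sigma/2}$.
\end{proof}

\section{Infinite-Depth Limits}\label{app:depth}

Let $|\cdot|$ denote the maximum norm on $\reals^2$. By Lemma~\ref{lem:F}(ii), $F$ is $1$-Lipschitz on $\Gamma$ and $|F(s,u)|=s/2$. We use the textbook stability estimate for Euler's method (see, e.g., \cite{Butcher}).

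\begin{lemma}[Stability]\label{lem:stab}
Suppose that $\sum_{l=1}^L\alpha_l^2\le\sigma$. Let $w_0,\dots,w_L\in\Gamma$ satisfy $w_0=(1,c_0)$ and $w_l=w_{l-1}+\alpha_l^2F(w_{l-1})+\rho_l$. Then $\max_l|w_l-z^\alpha_l|\le e^\sigma\sum_{l=1}^L|\rho_l|$.
\end{lemma}

\begin{proof}
Iterate the inequality $|w_l-z_l^\alpha|\le(1+\alpha_l^2)|w_{l-1}-z_{l-1}^\alpha|+|\rho_l|$.
\end{proof}

\subsection{Quasi-Convergent Sequences}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Let $\sigma$ bound both $\sum_{l\le L}\alpha_l^2$ and $\|\zeta\|_{\ell_2}^2$. We can take $\sigma=\|\alpha\|_S^2$, because $\eps_L\to0$ implies $\|\zeta\|_{\ell_2}\le\|\alpha\|_S$. If $\eps_L\le1$, we can also take $\sigma=\|\zeta\|_{\ell_2}^2+1$. In both cases $|F(z_l^\zeta)|\le e^{\sigma/2}$ for all $l$, by \eqref{eq:var}.

Apply Lemma~\ref{lem:stab} with $w_l=z_l^\zeta$, for which $\rho_l=(\zeta_l^2-\alpha_l^2)F(z_{l-1}^\zeta)$. This gives $\max_{l\le L}|z_l^\zeta-z_l^\alpha|\le e^{3\sigma/2}\eps_L$, and \eqref{eq:s1} follows from Theorem~\ref{thm:width}. Next, $|z_k^\zeta-z_{k-1}^\zeta|\le e^{\sigma/2}\zeta_k^2$. So $z_l^\zeta$ converges and lies within $e^{\sigma/2}\sum_{k>l}\zeta_k^2$ of its limit. Together with \eqref{eq:s1}, this proves \eqref{eq:s2}.
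\end{proof}

\subsection{Normalized Sequences}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
On $[0,1]$ we have $|z'(t)|=e^{t/2}/2\le1$, so $z$ is $1$-Lipschitz there. Let $\tau_l=\sum_{k\le l}\alpha_k^2$, and apply Lemma~\ref{lem:stab} with $\sigma=1$ and $w_l=z(\tau_l)$. Here
\[
|\rho_l|=\Bigl|\int_{\tau_{l-1}}^{\tau_l}\bigl(F(z(t))-F(z(\tau_{l-1}))\bigr)\,dt\Bigr|\le\frac{\alpha_l^4}{2}\le\frac{h_L\alpha_l^2}{2}.
\]
Hence $\max_l|z(\tau_l)-z_l^\alpha|\le eh_L/2$. Since $t_L=\tau_{\lfloor tL\rfloor}$, Theorem~\ref{thm:width} gives the first bound. The second follows from $|z(t_L)-z(\lambda(t))|\le r_L$.
\end{proof}

\section{Other Technical Results}\label{app:tech}

\subsection{Fourth-Moment Inequalities}

Both inequalities are standard. The second is the computation behind Bonami's inequality \cite{Bonami}.

\begin{lemma}\label{lem:mom}
\emph{(i)} If the $n$ rows of $A$ are independent copies of a random vector $\xi\in L_8$, then
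\[
\|A^\top A/n-\E[\xi\xi^\top]\|_{L_4}\le3n^{-1/2}\|\xi\|_{L_8}^2 .
\]
\emph{(ii)} Let $W\in\reals^{n\times n}$ have independent $\normal(0,1/n)$ entries, and let $(D,B)$ be a pair of random $n\times2$ matrices independent of $W$. Then
\[
\|D+WB\|_{L_4}^2\le\|D\|_{L_4}^2+3\|B\|_{L_4}^2 .
\]
\end{lemma}

\begin{proof}
(i) Let $\xi_i$ be the rows of $A$ and $M_i=\xi_i\xi_i^\top-\E[\xi\xi^\top]$, so that $\|M_i\|_{L_4}\le2\|\xi\|_{L_8}^2$. In the expansion
\[
\E\Bigl\|\sum_iM_i\Bigr\|^4=\sum_{i,j,k,l}\E\bigl[\langle M_i,M_j\rangle\langle M_k,M_l\rangle\bigr],
\]
a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, and each is at most $\E\|M_1\|^4$ by H\"older's inequality. Take fourth roots, divide by $n$, and use $2\cdot3^{1/4}\le3$.

(ii) Condition on $(D,B)$, and write $\E_W$ for the conditional expectation. Then $Z=WB$ is centered Gaussian with $\E_W\|Z\|^2=\|B\|^2$. Any two of its entries $g,g'$ satisfy $\E_W[g^2g'^2]\le3\,\E_W[g^2]\,\E_W[g'^2]$ by Cauchy--Schwarz, so $\E_W\|Z\|^4\le3\|B\|^4$. Expand $\|D+Z\|^4=(\|D\|^2+2\langle D,Z\rangle+\|Z\|^2)^2$. The terms that are odd in $Z$ have mean zero, and $\langle D,Z\rangle^2\le\|D\|^2\|Z\|^2$. Thus
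\[
\E_W\|D+Z\|^4\le\|D\|^4+6\|D\|^2\|B\|^2+3\|B\|^4\le\bigl(\|D\|^2+3\|B\|^2\bigr)^2 .
\]
Take expectations and square roots, and apply the triangle inequality in $L_2$.
\end{proof}

\subsection{The Functions $f$ and $F$}

Part (i) below is the arc-cosine formula of Cho and Saul \cite{CS}.

\begin{lemma}\label{lem:F}
\emph{(i)} If $(x_1,x_2)$ is centered Gaussian with both variances $s>0$ and covariance $u$, then $\bigl(\E\phi(x_1)^2,\ \E[\phi(x_1)\phi(x_2)]\bigr)=F(s,u)$.

\emph{(ii)} $F$ maps $\Gamma$ into $\Gamma$. In the maximum norm, $|F(s,u)|=s/2$ and $F$ is $1$-Lipschitz.

\emph{(iii)} The equation $z'=F(z)$ with $z(0)=(1,c_0)$ has a unique solution in $\Gamma$ for $t\ge0$.
\end{lemma}

\begin{proof}
(i) The first coordinate is $s/2$ by symmetry. For the second, let $\theta=\arccos(u/s)$ and write $(x_1,x_2)=\sqrt s\,R\,(\cos\omega,\cos(\omega-\theta))$, where $(R,\omega)$ are the polar coordinates of a standard Gaussian vector in $\reals^2$. Since $\E R^2=2$,
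\[
\E[\phi(x_1)\phi(x_2)]=\frac s\pi\int_{\theta-\pi/2}^{\pi/2}\cos\omega\cos(\omega-\theta)\,d\omega=\frac{s}{2\pi}\bigl(\sin\theta+(\pi-\theta)\cos\theta\bigr)=\frac s2f(u/s).
\]

(ii) We have $f(-1)=0$, $f(1)=1$ and $f'(c)=\frac12+\frac1\pi\arcsin c\in[0,1]$. So $0\le f\le1$, which gives the first two claims. With $c=u/s$, the partial derivatives of $sf(u/s)$ are $f'(c)$ and $f(c)-cf'(c)=\sqrt{1-c^2}/\pi$. Both lie in $[0,1]$ and $\Gamma$ is convex, so $F$ is $1$-Lipschitz.

(iii) Extend $f$ continuously by constants outside $[-1,1]$, and solve the globally Lipschitz equation $c'=(f(c)-c)/2$ from $c(0)=c_0$. Its right side is positive at $-1$ and zero at $1$, so $c(t)$ stays in $[-1,1]$. Then $z(t)=e^{t/2}(1,c(t))$ is a solution in $\Gamma$. Uniqueness follows from (ii).
\end{proof}

\end{document}
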